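\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\def\R{\mathbb R}\def\A{\mathbf H}\def\B{\mathbf B}\def\P{\mathbf P}
\def\I{\mathbf I}\def\W{\mathbf W}\def\one{\mathbf 1}
\def\x{\boldsymbol\beta}\def\n{\boldsymbol\eta}\def\G{\boldsymbol\Gamma}
\def\F{\boldsymbol\Phi}\def\bl{\boldsymbol\lambda}
\def\a{\mathbf a}\def\b{\mathbf b}\def\e{\mathbf e}\def\f{\mathbf f}
\def\r{\mathbf r}\def\u{\mathbf u}\def\v{\mathbf v}\def\w{\mathbf w}
\def\y{\mathbf y}\def\z{\mathbf z}
\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cJ{\mathcal J}\def\cK{\mathcal K}

\title{Sparse recovery via Orthogonal Least-Squares\\ at the information-theoretic limit}
\author{Claude}
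\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how far the noisy recovery guarantees of Hashemi and Vikalo for Orthogonal Least-Squares (OLS) can be improved. We construct a random matrix with unit-norm columns for which, under their noise condition, $k$ iterations of OLS find the support of any fixed $k$-sparse vector in $\R^m$ with high probability from $O(k\log m/\log k)$ measurements. This is $O(k)$ when $m$ is polynomial in $k$, and no choice of matrix and decoder gives a smaller order. If no entry carries a constant share of the signal energy and $\log m/\log k\to\infty$, OLS also attains the optimal leading constant, which is $2$. In addition, we determine the exact noise threshold under the Exact Recovery Condition (ERC). The extremal example shows that the earlier ERC-based bound needs a correction.
\end{abstract}

\noindent\textbf{Keywords:} orthogonal least-squares, support recovery, coherent dictionaries, information-theoretic limits, exact recovery condition

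\section{Introduction}
A basic task in compressed sensing and in variable selection is to locate the $k$ nonzero entries of $\x\in\R^m$ from
\begin{equation}\label{model}
\y=\A\x+\n ,
\end{equation}
where $\A\in\R^{n\times m}$ has unit-norm columns and $\n$ is noise. Orthogonal Least-Squares (OLS) \cite{chen} builds the support one index at a time, always taking the column that reduces the residual most. It differs from Orthogonal Matching Pursuit (OMP) by renormalizing the columns after each projection.

Deterministic guarantees for these methods often rest on Tropp's Exact Recovery Condition (ERC) \cite{tropp}. It was carried over to OLS in \cite{soussen} and to OMP with noise in \cite{cai}. For random matrices, Tropp and Gilbert \cite{tg} showed that OMP recovers a fixed signal from $O(k\log m)$ measurements, and Fletcher and Rangan \cite{fr} obtained $(2+o(1))k\log(m-k)$. Hashemi and Vikalo \cite{hv} gave results of both kinds for OLS with noise. In their random setting $\A$ is Gaussian or Bernoulli, $\n$ is independent of $\A$, and the smallest nonzero magnitude $\beta_{\min}$ exceeds $\norm{\n}$ by a constant factor. Then $O(k\log m)$ measurements suffice.

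The signal-to-noise ratio (SNR) in that setting is at least of order $k$, so capacity arguments \cite{wwr,pw} leave room for a saving of $\log k$. Such savings are known for other decoders. Fletcher, Rangan and Goyal \cite{frg} obtain $O(k\log m/\log(1+\mathrm{SNR}))$ for a one-pass variant of OMP, provided that the magnitudes follow a prescribed exponential profile whose order is known to the decoder. Joseph and Barron \cite{jb} reach channel capacity with a similar profile and a decoder built for it. For arbitrary signals there are special-purpose sketching algorithms \cite{pw,shofa}. We know of no such result for OLS or OMP. The power allocation of \cite{frg,jb} is not available in \eqref{model}, because the signal is arbitrary and the columns are normalized.

In this paper we show that unmodified OLS achieves the full saving on a suitable coherent matrix. All columns of the matrix share a common direction. Once that direction has been projected out, their lengths are spread over many scales, and the renormalization in OLS turns the lengths into a power allocation. The difficulty is to make OLS remove the common direction without a single wrong selection. The resulting bound is optimal in order for all signals. Its leading term is optimal for signals without a dominant entry, and for all signals at lower SNR. We also find the best possible form of the ERC-based theorem of \cite{hv}.

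Section 2 fixes notation and collects two lemmas. Section 3 treats the ERC. Section 4 contains the construction and the matching lower bound, and Section 5 concludes.

\section{Preliminaries and Notations}
Unmarked norms are Euclidean and logarithms are natural. The vector $\x$ has exactly $k$ nonzero entries. Their indices are called \emph{true} and the others \emph{false}. The columns of $\A$ are $\a_j$, and $\bar\A$ is the submatrix of true columns.

Suppose that OLS has selected the set $\cS$. Let $\P$ project onto the orthogonal complement of the selected columns, and let $\r=\P\y$. The next index maximizes the \emph{score}
\[
|\ip{\a_j}{\r}|/\norm{\P\a_j}
\]
over all $j$ with $\P\a_j\ne0$, ties being broken in a fixed order. Rescaling a column by a nonzero factor, or rotating $\y$ and all columns together, does not affect the selections. We say that OLS \emph{succeeds} if its first $k$ selections are true. Selected columns are linearly independent, so success requires $n\ge k$.

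The first lemma lists standard facts: concentration on the sphere \cite{ledoux}, the Gaussian singular value bound \cite{ds}, and a direct consequence of the Berry--Esseen theorem.

\begin{lemma}\label{standard}
There are absolute constants $c_0,C_0>0$ such that the following hold for $t>0$.

(a) Let $\u$ be uniform on the unit sphere of $\R^D$. For fixed $\v$, $\Pr\{|\ip{\u}{\v}|>t\norm{\v}\}\le2e^{-Dt^2/2}$. The projection of $\u$ on a fixed subspace of dimension at most $k$ has norm above $\sqrt{k/D}+t$ with probability at most $2e^{-c_0Dt^2}$.

(b) For $D\ge k$, all singular values of a standard Gaussian $D\times k$ matrix are within $2\sqrt k$ of $\sqrt D$, except with probability $2e^{-k/2}$.

(c) For independent uniform signs, $\v\neq0$ and $a\in\R$, $\Pr\{|a+\sum_l\pm v_l|\le t\}\le C_0(t+\norm{\v}_\infty)/\norm{\v}$.
\end{lemma}

\begin{lemma}\label{slot}
Let $\ell$ be sufficiently large, let $\v_1,\dots,\v_m$ be unit vectors with $|\ip{\v_i}{\v_j}|\le\ell^{-3}$ for $i\ne j$, and put $\w_j=(1,\v_j)/\sqrt2$. Let $\W$ be the Gram matrix of $(\w_i)_{i\in\cK}$, where $|\cK|\le\ell$. Then $\W\succeq\I/3$, and $\W^{-1}\one$ has positive entries with sum at most $2$. For $j\notin\cK$, the projection of $\w_j$ on the span of these vectors is $\sum_{i\in\cK}\lambda_i\w_i$, with
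\[
\lambda_i>0,\qquad \lambda_0:=1-\sum_{i\in\cK}\lambda_i\ge\frac1{2\ell}.
\]
\end{lemma}
\begin{proof}
Let $p=|\cK|$. We have $2\W=\I+\one\one^\top+\mathbf E$, where the entries of $\mathbf E$ are at most $\ell^{-3}$ in magnitude. This gives $\W\succeq\I/3$. Suppose that $2\W\bl=\one+\f$ with $\norm{\f}_\infty\le\ell^{-3}$. Then
\[
\bl-\one/(p+1)=(\I+\one\one^\top)^{-1}(\f-\mathbf E\bl).
\]
The inverse has absolute row sums at most $2$. So the maximum norm $\Delta$ of the left side satisfies $\Delta\le2\ell^{-3}(2+p\Delta)$, whence $\Delta\le5\ell^{-3}$. Thus $\lambda_i>0$ and $\lambda_0\ge1/(\ell+1)-5\ell^{-2}\ge1/(2\ell)$. Take $f_i=\ip{\v_i}{\v_j}$ for the projection, and $\f=0$ for $\W^{-1}\one=2\bl$.
\end{proof}

\section{Exact noise threshold under the ERC}
Suppose that the first $i$ selections are true. Let $\F$ and $\boldsymbol\Psi$ consist of the vectors $\P\a_j/\norm{\P\a_j}$ for the remaining true indices and for the false indices, respectively. Put $M=\norm{\F^\dagger\boldsymbol\Psi}_{1,1}$, the largest $\ell_1$ norm of a column, and $\sigma=\sigma_{\min}(\bar\A)>0$. Theorem 3.1 of \cite{hv} asserts that the next selection is true if $M<1$, $\norm{\n}\le\epsilon$ and
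\begin{equation}\label{old}
\beta_{\min}>\Big(\sigma+\frac1{(1-M)\sigma^2}\Big)\epsilon .
\end{equation}
The exact threshold is as follows.

\begin{theorem}\label{erc}
Let $p=k-i$, $M<1$ and $\norm{\n}\le\epsilon$. The next selection is true if $\beta_{\min}>\kappa\epsilon$, where
\[
\kappa=\frac{\sqrt{1+(1-2M)\sigma^2/p}}{(1-M)\sigma^2}.
\]
Conversely, for all $i\ge0$, $p\ge2$, $0<\sigma\le1$, $0\le M<1$ and $0<\beta_{\min}<\kappa\epsilon$, there is an instance with these parameters on which OLS makes $i$ true selections and then a false one.
\end{theorem}
\begin{proof}
Let $\epsilon_1$ be the norm of the projection of $\n$ on the range of $\F$, and $\epsilon_2$ the distance of $\n$ from the range of $\bar\A$. Then $\epsilon_1^2+\epsilon_2^2\le\epsilon^2$. The projected remaining true columns have smallest singular value at least $\sigma$. So does $\F$, which is obtained by dividing them by numbers at most $1$. The projection of $\r$ on the range of $\F$ therefore has norm at least $\sigma\sqrt p\,\beta_{\min}-\epsilon_1$, and the best true score satisfies
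\[
\Lambda=\norm{\F^\top\r}_\infty\ge\sigma^2\beta_{\min}-\sigma\epsilon_1/\sqrt p .
\]
Write a column of $\boldsymbol\Psi$ as $\F\bl+\v$, with $\v$ orthogonal to the range of $\bar\A$, and let $x=\norm{\bl}_1\le M$. Then $\norm{\v}^2\le1-\sigma^2x^2/p$, and the score is at most $x\Lambda+\epsilon_2\norm{\v}$. This is below $\Lambda$ if $\Lambda>\epsilon_2g(x)$, where $g(x)=\sqrt{1-\sigma^2x^2/p}\,/(1-x)$. Since $g$ increases on $[0,1)$, it suffices that
\begin{equation}\label{cs}
\sigma^2\beta_{\min}>\sigma\epsilon_1/\sqrt p+\epsilon_2g(M).
\end{equation}
By Cauchy--Schwarz, the maximum of the right side is $\sigma^2\kappa\epsilon$.

For the converse, take $p$ true unit columns with mutual inner products $-(1-\sigma^2)/(p-1)$ and coefficients $\beta_{\min}$. Their smallest singular value is $\sigma$, and their sum is $\sigma\sqrt p\,\f$ for a unit vector $\f$. Let $\f'$ be a unit vector orthogonal to them. Take the false column
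\[
(M\sigma/\sqrt p)\,\f+\sqrt{1-M^2\sigma^2/p}\;\f',
\]
whose $p$ regression coefficients all equal $M/p$, and the noise $\n=-\epsilon_1\f+\epsilon_2\f'$. As $\beta_{\min}<\kappa\epsilon$, there are $\epsilon_1,\epsilon_2>0$ with $\norm{\n}<\epsilon$ that give equality in \eqref{cs}. All scores then equal $\epsilon_2g(M)$, and a slight increase of $\epsilon_2$ makes the false column win. Finally, add $i$ orthonormal true columns, orthogonal to all these vectors, with large coefficients.
\end{proof}

\textit{Remark 1:} For $p=2$, $M=0$ and $\sigma=0.1$ we have $\kappa>100.24$, while the factor in \eqref{old} is $100.1$. So \eqref{old} is not sufficient as stated; its proof uses $\sigma$ in place of $\norm{\bar\A^\dagger}=1/\sigma$. On the other hand, its main term $1/((1-M)\sigma^2)$ is optimal, constant included, as $p\to\infty$.

\section{Exploiting coherence in measurements}
We now fix $\x$ and $\n$ before drawing $\A$, which covers noise independent of $\A$. For a parameter $0<s\le1$ we assume
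\begin{equation}\label{snr}
\norm{\n}^2\le k^{1-s}\beta_{\min}^2 .
\end{equation}
This corresponds to an SNR of at least $k^s$. The hypothesis of \cite[Theorem 4.1]{hv} implies \eqref{snr} for every such $s$.

\begin{theorem}\label{main}
Fix $0<s\le1$ and $0<\delta<1$, and let $\gamma=\delta s/100$. There is $C=C(s,\delta)$ such that, for all sufficiently large $k$, all $m>k$ and
\begin{equation}\label{rows}
n\ge(2+\delta)\frac{k\log m}{s\log k}+Ck ,
\end{equation}
some random $n\times m$ matrix with unit-norm columns has the following property. For every fixed pair $\x,\n$ satisfying \eqref{snr}, OLS fails with probability at most

(i) $Ck^{-\gamma}+C\norm{\x}_\infty/\norm{\x}$, for any $s$;

(ii) $Ck^{-\gamma}$, if $s\le1/8$.
\end{theorem}

\begin{proof}
All asymptotic notation refers to $k\to\infty$ with $s,\delta$ fixed, and is uniform in $m,n,\x,\n$. Set
\[
\theta=\frac\delta{100},\quad \ell=\log k,\quad L=(s-6\gamma)\ell,\quad Q=\lceil k^{1-\gamma}\rceil,\quad
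\tau=k^{-s/2+\gamma},\quad \nu_-=\frac{k^{2\gamma}\tau}{\sqrt2}.
\]

\step{The matrix.} Let $d=\lceil6\ell^6\log m\rceil$. By Lemma \ref{standard}(a) and a union bound, $\R^d$ contains vectors $\v_1,\dots,\v_m$ as in Lemma \ref{slot}. Split $\R^n$ orthogonally into the span of a unit vector $\e$, $Q$ copies of $\R^{d+1}$ called \emph{slots}, and a remaining space $\mathcal V$ of dimension $n_1$. Treat the indices $j$ independently, as follows.
\begin{itemize}
\item With probability $Q/k$, $j$ is an \emph{anchor}. Then $\u_j$ is the copy of $\w_j$ in a uniformly chosen slot, and $\nu_j=\tau$.
\item Otherwise $j$ is \emph{regular}. Then $\u_j$ is uniform on the unit sphere of $\mathcal V$, and $\nu_j^2=\pi_j/(1-\pi_j)$, where $\log(2\pi_j)$ is independent and uniform on $[-L,0]$. Thus $\nu_-\le\nu_j\le1$.
\end{itemize}
With independent uniform signs and an independent Haar orthogonal matrix $\mathbf R$, define
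\[
\b_j=\e+\nu_j\u_j,\qquad \a_j=\pm\mathbf R\b_j/\norm{\b_j}.
\]

Relabel and rescale so that $|\beta_1|\ge\dots\ge|\beta_k|=1$. By the invariances of OLS we may work with the columns $\b_j$ and with
\[
\y=\sum_{j\le k}x_j\b_j+\n,\qquad x_j=\pm\beta_j/\norm{\b_j}.
\]
Now $\n$ is independent of everything else and uniform on a sphere of radius at most $\epsilon=k^{(1-s)/2}$. Note that $|\beta_j|/\sqrt2\le|x_j|\le|\beta_j|$, and that $\nu_j^2x_j^2=\pi_j\beta_j^2$ for regular $j$.

Put $\mu^2=2\log(mk^2)/n_1$ and $\zeta=\mu\epsilon$. The slots use $o(k\log m/\ell)$ dimensions. Hence, for $C\ge5/s$, \eqref{rows} gives $n_1\ge(2+\delta/2)k\log(mk^2)/(s\ell)$. It follows that
\begin{equation}\label{scales}
\mu^2\le\frac\ell k,\qquad \frac{\mu^2k}{L}\le\frac1{1+16\theta},\qquad
\frac\mu{\nu_-}=o(k^{-2\gamma}),\qquad \zeta\ell=o(\tau).
\end{equation}

As in \cite{tg}, consider the \emph{restricted run}, in which OLS is offered only the true columns. It is independent of the false columns. Before any one of its $k$ selections, let $\cS$ be the selected set and $\cT$ the set of remaining true indices, and write
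\begin{gather*}
\rho_j=\ip{\b_j}{\r},\qquad N_j=\norm{\P\b_j},\qquad \Lambda=\max_{j\in\cT}|\rho_j|/N_j,\\
\rho_0=\ip{\e}{\r},\qquad h=\norm{\P\e}^2,\qquad N_0=\sqrt{h+\tau^2}.
\end{gather*}
We have $N_j\le\sqrt h+\nu_j$, and $|\rho_j|\le\Lambda N_j$ for all true $j$. By induction, OLS succeeds if in every state of the restricted run
\begin{equation}\label{goal}
|\rho_j|<\Lambda N_j\quad\text{for all false }j.
\end{equation}
Call a state \emph{early} if $h>\tau^2$, and \emph{late} otherwise. Once an anchor has been selected, all states are late.

\step{Step 1: typical events.} Let $\B=[\b_1,\dots,\b_k]$, and let $\P_*$ project onto the orthogonal complement of its range. A \emph{singleton} is a true anchor whose slot contains no other true index. For large $C$, the following hold with probability $1-O(1/k)$.
\begin{itemize}
\item[(E1)] Each slot contains at most $\ell$ true indices, and there are at most $2Q$ true anchors. For each sign, at least $Q/6$ singletons have $x_j$ of that sign.
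\item[(E2)] The Gram matrix of the true regular $\u_j$ is within $\theta^2$ of $\I$ in operator norm. Each false regular $\u_j$ has a projection of norm at most $\theta$ on their span.
\item[(E3)] For all $a>0$, the sum of $\nu_j^2x_j^2$ over the true regular $j$ with $\nu_j^2x_j^2\le a$ is at most $(1+o(1))ak/L$.
\item[(E4)] For regular $j$, $|\ip{\u_j}{\v}|\le\mu\norm{\v}$ in the following cases. If $j$ is false, $\v$ is $\r$ or $\P\e$ in any state. If $j$ is true, $\v$ is another true $\u_l$, or $\v=\n+\sum_{i\le l\le k,\,l\ne j}x_l\nu_l\u_l$ for some $i\le k$.
\item[(E5)] $|\ip{\n}{\v}|\le\zeta\norm{\v}$ whenever $\v$ is a row of $\B^\dagger$ or one of $\u_j$, $\P_*\b_j$, $\P_*\e$.
\end{itemize}

For (E1), the load of a slot is binomial with mean $1$, and the number of true anchors is binomial with mean $Q$. The number of singletons of a given sign has mean at least $Q/(2e)$ and changes by at most $2$ when one index is resampled. Since $Q\ge k^{0.99}$, the Chernoff and McDiarmid inequalities suffice.

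Event (E2) follows from Lemma \ref{standard}(a,b), on writing the $\u_j$ as normalized Gaussian vectors. Here we use $n_1\ge Ck$ and $n_1/\log m\to\infty$. Events (E4) and (E5) consist of $O(mk)$ inequalities. In each, $\v$ is independent of the spherical vector, so each fails with probability at most $2/(mk^2)$.

For (E3), draw $\pi_j$ for every true $j$, and let $D(a)$ count those with $\pi_j\beta_j^2\le a$. Apply Hoeffding's inequality at points where the continuous function $\mathbb ED$ takes the values $0,\dots,k$. By monotonicity, $\sup_a|D(a)-\mathbb ED(a)|\le k^{2/3}+1$ with the required probability. The sum in (E3) is at most
\[
\sum_{j:\,\pi_j\beta_j^2\le a}\pi_j\beta_j^2=\int_0^a\big(D(a)-D(v)\big)\,dv .
\]
This is within $O(ak^{2/3})$ of its mean. The mean is at most $ak/L$, because $\log(\pi_j\beta_j^2)$ has density at most $1/L$.

Assume (E1)--(E5) from now on. The Gram matrix $\G$ of $\u_1,\dots,\u_k$ has one diagonal block for $\mathcal V$ and one for each occupied slot. By (E1), (E2) and Lemma \ref{slot}, $\I/3\preceq\G\preceq\ell\I$.

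\step{Step 2: the common direction.} Following \cite{hv}, absorb part of the noise into the coefficients by setting $\hat{\mathbf x}=\mathbf x+\B^\dagger\n$. The distance of a true $\b_j$ from the span of the other true columns is at least $\nu_j/\sqrt3$, so row $j$ of $\B^\dagger$ has norm at most $\sqrt3/\tau$. By (E5) and \eqref{scales}, $\hat x_j=(1+o(1))x_j$. In particular $|\hat x_j|\ge1/2$.

We can write $\r=\hat\r+\P_*\n$, where $\hat\r=\sum_{j\le k}\xi_j\b_j$ and $\xi_j=\hat x_j$ on $\cT$. Put $z_j=\nu_j\xi_j$ and $\hat\rho_0=\ip{\e}{\hat\r}=\sum_j\xi_j$. Then
\begin{equation}\label{basic}
\rho_j=\hat\rho_0+\nu_j(\G\z)_j\quad(j\le k),\qquad
\norm{\hat\r}^2=\hat\rho_0^2+\z^\top\G\z ,
\end{equation}
and $\rho_j=0$ on $\cS$. In a late state $N_j\le2\nu_j$, and $|z_j|\ge\tau/2$ on $\cT$. Therefore
\[
\tfrac13\norm{\z}^2\le\norm{\hat\r}^2=\sum_{j\in\cT}\hat x_j\rho_j
\le2\Lambda\sum_{j\in\cT}|z_j|\le\frac{4\Lambda}\tau\norm{\z}^2 ,
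\]
so that
\begin{equation}\label{floor}
\Lambda\ge\tau/12\quad\text{in every late state.}
\end{equation}

We claim that in every state, early or late,
\begin{equation}\label{key}
|\hat\rho_0|\le\Lambda N_0-\tau^2/200 .
\end{equation}
Suppose first that some singleton $j\in\cT$ has $x_j$ of the sign of $\hat\rho_0$, counting $0$ as positive. Its $\u_j$ is orthogonal to $\e$ and to all other true $\u_l$. Hence $N_j=N_0$ and $|\rho_j|=|\hat\rho_0|+\tau^2|\hat x_j|$, which gives \eqref{key}.

Otherwise at least $Q/6$ singletons have been selected. The state is late, and averaging their columns shows that $h\le6\tau^2/Q$. Let $\boldsymbol\alpha=\G^{-1}(1/\nu_j)_{j\le k}$. Then $\hat\rho_0=\boldsymbol\alpha^\top\G\z$, and \eqref{basic} yields
\begin{equation}\label{identity}
\hat\rho_0\Big(1+\sum_{j\le k}\frac{\alpha_j}{\nu_j}\Big)=\sum_{j\in\cT}\alpha_j\frac{\rho_j}{\nu_j}.
\end{equation}
By Lemma \ref{slot}, the anchors have $\alpha_j>0$, with total $A\le2Q/\tau$. Each singleton has $\alpha_j=1/\tau$, so the selected anchors account for at least $Q/(6\tau)\ge A/12$ of this total. The regular indices contribute a nonnegative quadratic form to the sum on the left of \eqref{identity}, and by (E2) they satisfy $\sum|\alpha_j|\le2k/\nu_-$. Finally, $|\rho_j|/\nu_j$ is at most $(1+o(1))\Lambda$ for anchors and at most $2\Lambda$ for regular indices. Thus
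\[
|\hat\rho_0|A/\tau\le\big(\tfrac{11}{12}+o(1)\big)\Lambda A+4\Lambda k/\nu_- .
\]
As $k/(\nu_-A)\le6k\tau/(Q\nu_-)=o(1)$, we get $|\hat\rho_0|\le\frac{12}{13}\Lambda\tau$. Together with \eqref{floor}, this proves \eqref{key}.

Since a true anchor exists, $\norm{\P_*\e}\le\tau$. So $|\rho_0-\hat\rho_0|\le\tau\zeta=o(\tau^2)$, and in every state
\begin{equation}\label{key2}
|\rho_0|\le\Lambda N_0 .
\end{equation}

\step{Step 3: false anchors.} Let $j$ be a false anchor, and let $\cK$ be the possibly empty set of true indices in its slot. By Lemma \ref{slot},
\[
\b_j=\lambda_0\e+\sum_{i\in\cK}\lambda_i\b_i+\v ,
\]
where the weights are nonnegative with sum $1$, and $\v$ is orthogonal to all true columns. The function $F(\w)=(1+\tau^2-\norm{(\I-\P)\w}^2)^{1/2}$ is concave on its domain and is unchanged by adding $\v$. Its values at $\e$, $\b_i$ and $\b_j$ are $N_0$, $N_i$ and $N_j$. Hence $N_j\ge\lambda_0N_0+\sum_i\lambda_iN_i$. Also $\norm{\P_*\b_j}\le2\tau$. By (E5), \eqref{key} and \eqref{scales},
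\[
|\rho_j|\le\lambda_0|\hat\rho_0|+\sum_{i\in\cK}\lambda_i|\rho_i|+2\tau\zeta
\le\Lambda N_j-\frac{\tau^2}{400\ell}+2\tau\zeta<\Lambda N_j .
\]
So false anchors satisfy \eqref{goal} in every state.

\step{Step 4: false regular indices in late states.} Let $\boldsymbol\omega=\G\z$. By \eqref{key}, $|\hat\rho_0|\le\sqrt2\Lambda\tau$, so \eqref{basic} gives
\[
|\omega_j|\le
\begin{cases}
4\Lambda&\text{for true anchors},\\
2k^{-2\gamma}\Lambda&\text{for regular }j\in\cS,\\
(1+o(1))\Lambda&\text{for regular }j\in\cT.
\end{cases}
\]
The slots therefore contribute at most $96Q\Lambda^2=o(\Lambda^2k/L)$ to $\z^\top\G\z=\boldsymbol\omega^\top\G^{-1}\boldsymbol\omega$.

Let $\z'$ and $\boldsymbol\omega'$ be the regular parts of the two vectors. By (E2), $\norm{\boldsymbol\omega'-\z'}\le\theta^2\norm{\z'}$. A coordinate with $|z_j|>(1+\theta)|\omega_j|$ has $|z_j|\le2|z_j-\omega_j|/\theta$, so such coordinates contribute at most $4\theta^2\norm{\z'}^2$ to $\norm{\z'}^2$. The other coordinates in $\cS$ contribute $o(\Lambda^2k/L)$. The other coordinates in $\cT$ satisfy $z_j=(1+o(1))\nu_jx_j$ and $|z_j|\le(1+\theta+o(1))\Lambda$. By (E3) they contribute at most $((1+\theta)^2+o(1))\Lambda^2k/L$.

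By \eqref{floor}, $\epsilon^2=k^{1-2\gamma}\tau^2=o(\Lambda^2k/L)$. Altogether,
\[
\norm{\r}^2\le\norm{\hat\r}^2+\epsilon^2
\le\Big(\frac{(1+\theta^2)(1+\theta)^2}{1-4\theta^2}+o(1)\Big)\frac{\Lambda^2k}L
\le(1+3\theta)\frac{\Lambda^2k}L .
\]
Now \eqref{scales} gives $\mu\norm{\r}\le(1-5\theta)\Lambda$. For a false regular $j$, (E4) and \eqref{key2} show that
\[
|\rho_j|\le|\rho_0|+\nu_j\mu\norm{\r}\le(1-5\theta+o(1))\Lambda\nu_j .
\]
By (E2), $N_j\ge(1-\theta)\nu_j$. This proves \eqref{goal} in late states.

\step{Step 5: a criterion for early states.} For a false regular $j$, (E2), (E4) and \eqref{scales} give
\[
N_j^2\ge h-2\mu\nu_j+(1-\theta^2)\nu_j^2\ge N_0^2+\nu_j^2/2 .
\]
Since $N_j\le\sqrt2$, it follows that $N_j\ge N_0+\nu_j^2/8$. Also $|\rho_j|\le\Lambda N_0+\nu_j\mu\norm{\r}$. It therefore remains to show that, in every early state,
\begin{equation}\label{early}
\Lambda>8\mu\norm{\r}/\nu_- .
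\end{equation}
For $i\le k/2$ define
\[
X_i=\Big(\sum_{l=i}^k\beta_l^2\Big)^{1/2},\qquad Y_i=\ip{\e}{\n}+\sum_{l=i}^kx_l .
\]
We have $\epsilon\le\sqrt2X_i$ and $\tau^2\ell\le1$. Hence, for a sum over any subset of $\{i,\dots,k\}$,
\begin{equation}\label{tail}
\Big\|\n+\sum_l x_l\nu_l\u_l\Big\|\le3X_i .
\end{equation}
Applying Lemma \ref{standard}(c) to the column signs, without conditioning on (E1)--(E5), gives
\begin{equation}\label{anti}
\Pr\{|Y_i|\le a\}\le\sqrt2\,C_0(a+|\beta_i|)/X_i .
\end{equation}

\step{Step 6: proof of (i).} By \eqref{anti}, outside an event of the probability allowed in (i),
\[
|Y_1|\ge10\norm{\x}_\infty+k^{-\gamma}\norm{\x}.
\]
In the initial state $\rho_0=Y_1$, so $\Lambda\ge|Y_1|/\sqrt{1+\tau^2}$ by \eqref{key2}. By \eqref{tail}, $\norm{\r}\le|Y_1|+3\norm{\x}\le4k^\gamma|Y_1|$. Thus \eqref{early} follows from \eqref{scales}. Moreover, by (E4), a true regular $j$ has
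\[
|\rho_j|\le|Y_1|+\nu_j^2\norm{\x}_\infty+3\nu_j\mu\norm{\x}\le(1+\nu_j^2/10)|Y_1| .
\]
Its score is below $\Lambda$, because $(1+\nu_j^2/10)^2(1+\tau^2)<1+\nu_j^2=N_j^2$. So the first selection is an anchor, and there is no other early state.

\step{Step 7: proof of (ii).} Here several regular indices may be selected before any anchor. We show that their number is small, and that some true score remains large compared with $\norm{\r}$.

Let $t=3\tau^{-2}$ and $K=tk^\gamma$. Since $s\le1/8$, we have $t\le k/2$ and
\begin{equation}\label{small}
\mu k^\gamma\tau^{-8}\le\sqrt\ell\,k^{4s-1/2-7\gamma}=o(1).
\end{equation}
Apply \eqref{anti} with $a=X_i/K$ to each $i\le t$ for which $X_i>K|\beta_i|$. With probability $1-O(k^{-\gamma})$,
\begin{equation}\label{dich}
X_i\le K\max\{|\beta_i|,|Y_i|\}\quad\text{for all }i\le t .
\end{equation}

Consider an early state. All selected indices are regular. If $\cS\neq\emptyset$, averaging the selected columns gives $h\le2/|\cS|$. Hence $|\cS|<2\tau^{-2}$. Let $i=\min\cT$. Let $\cJ$ consist of $\cS$, the index $i$ and, if $i$ is an anchor, the other true indices in its slot. Then $i\le t$ and $|\cJ|\le t$, and every true index outside $\cJ$ exceeds $i$. Write
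\[
\r=\sum_{l\in\cJ}q_l\b_l+\sum_{l\le k,\ l\notin\cJ}x_l\b_l+\n,\qquad
Z^2=\sum_{l\in\cJ}\nu_l^2q_l^2 ,
\]
where $q_l=x_l$ on $\cJ\setminus\cS$. In particular $|\beta_i|\le2Z/\tau$.

Both $|\rho_0|$ and all true $|\rho_l|$ are at most $2\Lambda$. From
\[
\rho_0=Y_i+\sum_{l\in\cJ}q_l-\sum_{l\in\cJ,\ l\ge i}x_l
\]
we obtain $|Y_i|\le2\Lambda+3tZ/\tau$. So \eqref{dich} gives
\begin{equation}\label{Xbound}
X_i=O(k^\gamma\tau^{-5})(\Lambda+Z).
\end{equation}

Next let $\v=\n+\sum_{l\le k,\,l\notin\cJ}x_l\nu_l\u_l$. For $l\in\cJ$,
\[
|\ip{\u_l}{\r}|=|\rho_l-\rho_0|/\nu_l\le4\Lambda/\tau,\qquad
|\ip{\u_l}{\v}|\le3\mu X_i+t\mu|\beta_i| .
\]
For regular $l$, the second bound follows from (E4) and \eqref{tail}: the vector $\v$ differs from the tail sum in (E4) by at most $t$ terms, each with coefficient at most $|\beta_i|$ in magnitude. For an anchor $l$, it follows from (E5), since $\ip{\u_l}{\v}=\ip{\u_l}{\n}$.

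The numbers $\ip{\u_l}{\r-\v}$, $l\in\cJ$, are obtained by applying a principal submatrix of $\G$ to $(\nu_lq_l)_{l\in\cJ}$. Since $\G\succeq\I/3$,
\[
Z\le3\sqrt t\,\big(4\Lambda/\tau+3\mu X_i+2t\mu Z/\tau\big)
=O(\tau^{-2})\Lambda+O(\mu k^\gamma\tau^{-6})(\Lambda+Z).
\]
By \eqref{small}, $Z=O(\tau^{-2})\Lambda$. Now \eqref{tail} and \eqref{Xbound} give
\[
\norm{\r}\le|\rho_0|+\sqrt\ell\,Z+3X_i=O(k^\gamma\tau^{-7})\Lambda .
\]
Since $\nu_-\ge\tau$, \eqref{small} implies \eqref{early}. This proves (ii).
\end{proof}

The matching lower bound is the usual capacity argument (compare \cite{wwr,pw}), which we adapt to bounded noise.

\begin{theorem}\label{lower}
Take any random $n\times m$ matrix with columns of norm at most $1$, and any decoder. Suppose that the support is recovered with probability at least $1/2$ for every fixed $k$-sparse $\x\in\{0,\pm1\}^m$ and every fixed $\n$ satisfying \eqref{snr}. Then
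\[
n\ge\frac{\log\binom mk-\log4}{\log(1+2k^{s/2})}\ge(2-o(1))\frac{k\log m}{s\log k}-O(k).
\]
\end{theorem}
\begin{proof}
Draw $\x$ uniformly from these signals, and $\n$ uniformly from the ball of radius $\epsilon=k^{(1-s)/2}$. Let $V$ be the volume of this ball. Fix a matrix and a deterministic decoder with average success probability at least $1/2$. Since $\mathbb E\norm{\A\x}^2\le k$, we have $\norm{\y}\le2\sqrt k+\epsilon$ with probability at least $3/4$. Given the support, the density of $\y$ is at most $1/V$. The decision regions of different supports are disjoint, so
\[
\frac12\le\frac14+\binom mk^{-1}\Big(1+\frac{2\sqrt k}\epsilon\Big)^n .
\]
Rearrange, and use $\binom mk\ge(m/k)^k$.
\end{proof}

\textit{Remark 2:} Assume $\norm{\n}\le\beta_{\min}$, which is weaker than the hypothesis in \cite{hv}. Theorem \ref{main}(ii) with $s=1/8$ shows that $O(k\log m/\log k)$ measurements suffice for every signal. Theorem \ref{lower} and the requirement $n\ge k$ give the reverse bound, because $k\log m/\log k=k+k\log(m/k)/\log k$. Hence the least number of measurements for OLS, over all distributions of matrices with unit-norm columns, is
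\[
\Theta(k\log m/\log k).
\]

\textit{Remark 3:} If $\log m/\log k\to\infty$, the two theorems have the same leading term $2k\log m/(s\log k)$. OLS is then asymptotically as good as any decoder with any matrix. This holds for all signals when $s\le1/8$, and for signals with $\norm{\x}_\infty=o(\norm{\x})$ when $s\le1$. For $s=1$ and unrestricted signals, our results only place the constant between $2$ and $16$. The construction depends on $k$, and its guarantee is asymptotic.

\section{Conclusion}
We determined how far the two guarantees of \cite{hv} can be improved. The ERC-based condition has the optimal main term, and Theorem \ref{erc} gives its exact form. The bound of $O(k\log m)$ measurements can be lowered by a factor of order $\log k$, and by no more, through the choice of matrix alone. It remains open whether OLS attains the constant $2$ at $s=1$ for signals with a dominant entry.

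\begin{thebibliography}{99}\small
\bibitem{chen} S. Chen, S. A. Billings, and W. Luo, ``Orthogonal least squares methods and their application to non-linear system identification,'' \emph{Int. J. Control}, 1989.
\bibitem{tropp} J. A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{soussen} C. Soussen, R. Gribonval, J. Idier, and C. Herzet, ``Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{cai} T. T. Cai and L. Wang, ``Orthogonal matching pursuit for sparse signal recovery with noise,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{tg} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{fr} A. K. Fletcher and S. Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' arXiv:1105.5853.
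\bibitem{hv} A. Hashemi and H. Vikalo, ``Sparse recovery via orthogonal least-squares under presence of noise,'' arXiv:1608.02554.
\bibitem{wwr} W. Wang, M. J. Wainwright, and K. Ramchandran, ``Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices,'' arXiv:0806.0604.
\bibitem{pw} E. Price and D. P. Woodruff, ``Applications of the Shannon-Hartley theorem to data streams and sparse recovery,'' \emph{Proc. IEEE ISIT}, 2012.
\bibitem{frg} A. K. Fletcher, S. Rangan, and V. K. Goyal, ``Ranked sparse signal support detection,'' arXiv:1110.6188.
\bibitem{jb} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have exponentially small error probability for $R<C$,'' arXiv:1207.2406.
\bibitem{shofa} M. Bakshi, S. Jaggi, S. Cai, and M. Chen, ``SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits,'' arXiv:1207.2335.
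\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, AMS, 2001.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\end{thebibliography}
\end{document}
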